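# Polynomial Lists for Learning Littlestone Classes: Global Stability and Deterministic Mergeable Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is $L$-list replicable if, on every realisable distribution, its output falls with high probability in a fixed list of $L$ accurate hypotheses. The least $L$ that suffices at every accuracy is the list replicability number of the class, and its reciprocal is the global stability. For classes of Littlestone dimension $d$, the worst-case list replicability number was known to lie between $2^{\Omega(d)}$ and $2^{O(d\log d)}$. In this paper, we prove that it is $2^{\Theta(d)}$. More strongly, the list replicability number of every class, finite or infinite, is at most polynomial in $d$ and the dual Littlestone dimension $d^*$. The idea is to construct a fixed regulariser under which *every* linear objective has only polynomially many near-optimal solutions. The same regulariser extends the Misra–Gries summary from point queries to all Littlestone classes. It yields deterministic and fully mergeable $\varepsilon$-accurate summaries with $\mathrm{poly}(d,d^*,1/\varepsilon)$ counters, for any length of the stream and any size of the domain. Existing lower bounds show that a polynomial dependence on $d^*$ is unavoidable in both results.

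## 1 Introduction

Many procedures in machine learning must choose among candidates that fit the data almost equally well. Shared random bits make it easy to choose consistently across samples or machines. We study two problems in which such bits are not available.

**Global Stability and List Replicability.** A learner is globally stable if it outputs one particular accurate hypothesis with probability bounded away from zero. Bun et al. (2020) introduced this notion to prove that online learnable classes are privately learnable. Chase et al. (2023) showed that the best achievable probability for a class $\mathcal H$ is $1/\mathrm{LR}(\mathcal H)$, where $\mathrm{LR}(\mathcal H)$ is the list replicability number (see also Dixon et al., 2023). Its logarithm governs the number of shared random bits needed for replicability (Hopkins & Moran, 2025).

For Littlestone dimension $d$, the learner of Bun et al. (2020) gives $\mathrm{LR}(\mathcal H)\le 2^{2^{O(d)}}$. The irreducibility technique of Ghazi et al. (2021a;b) gives lists of size $2^{O(d^2)}$. The best bound known to us is $2^{O(d\log d)}$, due to Blondal et al. (2026); see the comparison in Zhang (2026, Section 25.3). The best lower bound is $2^{\Omega(d)}$ (Chase et al., 2024), and it comes from classes with exponentially large dual Littlestone dimension. Zhang (2026) obtains logarithmic-product bounds for finite sign matrices, but bounds in terms of the size of a matrix do not apply to infinite classes. Thus, although the worst-case sample complexity of private learning is now known to be nearly linear in $d$ (Moran & Yan, 2026), the following question remains open.

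> *How fast can the list replicability number grow with the Littlestone dimension? Is it polynomial when the dual dimension is also small?*

**Deterministic Mergeable Summaries.** The summary of Misra & Gries (1982) estimates the frequency of every point in a stream of length $n$ within $\varepsilon n$. It is deterministic, uses $O(1/\varepsilon)$ counters, and can be merged across sources in any order (Agarwal et al., 2013). In learning, we need the frequency of every hypothesis in a class. For VC classes, randomised summaries of size independent of $n$ exist (Agarwal et al., 2013). The general deterministic constructions use merge-and-reduce, and their size grows polylogarithmically with $n$ (Bagchi et al., 2007; Karnin & Liberty, 2019). For thresholds, which have infinite Littlestone dimension, comparison-based summaries must grow with $n$ (Cormode & Veselý, 2020). This leads to our second question.

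> *Does every Littlestone class have a deterministic mergeable summary whose number of counters is polynomial in its dimensions and in $1/\varepsilon$, and independent of $n$?*

We reduce both questions to *constructing one bounded regulariser that leaves few near-ties for all linear objectives simultaneously*.

**Our contributions** are as follows. We write $D=\max\{d,d^*,1\}$.

1. *A Regulariser with Few Ties.* We enlarge the class to a set of anchors and give each anchor a bonus in $[0,\varepsilon]$. Under these bonuses, every linear objective has at most $(D/\varepsilon)^{O(1)}$ near-optimal anchors (Sections 4.1 and 4.2). The main new ingredient is a closure operation that makes the competition between anchors local, even in an infinite class.

2. *Learning with Polynomial Lists.* We prove that $\mathrm{LR}(\mathcal H)\le D^{O(1)}$. The list size does not depend on the accuracy, and the sample size is polynomial in $D$ and the inverse accuracy (Section 4.3). It follows that the worst-case list replicability number is $2^{\Theta(d)}$ and the worst-case global stability is $2^{-\Theta(d)}$ (Section 5).

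3. *Mergeable Summaries of Polynomial Size.* We give a deterministic, fully mergeable summary with $(D/\varepsilon)^{O(1)}$ counters (Section 4.4). The exponent of $1/\varepsilon$ is an absolute constant. The summary supports approximate empirical risk minimisation on arbitrarily ordered and partitioned data (Section 5).

Our results are information-theoretic. The exponents are large, and we make no claim about running time.

## 2 Preliminaries

We recall the dimensions and the two combinatorial tools on which we build.

**Notations.** For a set $Q$, $\ell_\infty(Q)$ is the space of bounded real functions on $Q$, and $\|\cdot\|$ is the supremum norm. $\mathrm{conv}(\mathcal F)$ is the set of finite convex combinations of members of $\mathcal F$. $\mathrm{avg}(G)$ is the mean of a finite set $G$ of functions. All constants hidden in asymptotic notation are absolute.

### 2.1 Littlestone Dimensions

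**Definition 1** (Littlestone Dimensions (Littlestone, 1988)). Consider a complete binary tree whose internal nodes are labelled by elements of $Q$, with the two edges leaving each node labelled $0$ and $1$. A class $\mathcal F\subseteq\{0,1\}^Q$ *shatters* the tree if every root-to-leaf path agrees with some $f\in\mathcal F$. The *Littlestone dimension* of $\mathcal F$ is the largest depth of a shattered tree. The *dual Littlestone dimension* is the Littlestone dimension of the class $\{f\mapsto f(q):q\in Q\}$ on the domain $\mathcal F$.

Each of these dimensions bounds the corresponding VC dimension. We use the following bound on sequential Rademacher complexity.

**Lemma 2** (Sequential Rademacher Bound (Alon et al., 2021)). *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal F\subseteq\{0,1\}^Q$ have dual Littlestone dimension at most $D$, where $D\geq 1$. Let $f_1,\dots,f_n$ be finitely supported random members of $\mathcal F$. Let $\sigma_1,\dots,\sigma_n$ be uniform signs, with $\sigma_i$ independent of $(f_1,\dots,f_i,\sigma_1,\dots,\sigma_{i-1})$. Then*
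$$\mathbb E\Big\|\sum_{i=1}^n\sigma_if_i\Big\|\le C_0\sqrt{Dn}.$$

The commonly quoted relation between the two dimensions is doubly exponential (Bhaskar, 2021). We need a singly exponential one. We derive it from Lemma 2 in Appendix D, without claiming it as new.

**Lemma 3** (Primal and Dual Dimensions). *A class of Littlestone dimension at most $d$, where $d\ge1$, has dual Littlestone dimension at most $2^{O(d)}$.*

### 2.2 Counter-Based Summaries and Good Sets

The Misra–Gries algorithm keeps one counter per stored element. Whenever $m$ distinct elements have positive counters, it decrements all of them. This removes $m$ units of mass and changes the answer to any point query by at most one.

For a general class of queries, distinct elements cannot simply be discarded. However, some sets of them can be replaced by their majority vote.

**Definition 4** (Good Set (Malliaris & Shelah, 2014)). Fix $\eta\in(0,1/2)$. A finite set $G\subseteq\{0,1\}^Q$ with $|G|\ge2$ is *good* if some $t\in\{0,1\}^Q$ satisfies $\|t-\mathrm{avg}(G)\|\le\eta$. We call $t$ the *centre* of $G$.

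## 3 Problem: Learning and Summarising without Shared Randomness

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class. We take $\mathcal X$ to be countable, only to avoid questions of measurability. For a distribution $\mu$ on $\mathcal X\times\{0,1\}$, let $\mathrm{err}_\mu(f)=\mathbb P_{(x,y)\sim\mu}[f(x)\ne y]$. We call $\mu$ *realisable* if $\inf_{h\in\mathcal H}\mathrm{err}_\mu(h)=0$.

**Definition 5** (List Replicability Number (Chase et al., 2023)). $\mathrm{LR}(\mathcal H)$ is the least $L$ with the following property. For all $\alpha,\delta\in(0,1)$, there are a sample size $n$ and a learner $A$ such that every realisable $\mu$ has a list $\mathcal L_\mu\subseteq\{0,1\}^{\mathcal X}$ with
$$|\mathcal L_\mu|\le L,\qquad \max_{f\in\mathcal L_\mu}\mathrm{err}_\mu(f)\le\alpha,\qquad \mathbb P_{S\sim\mu^n}[A(S)\in\mathcal L_\mu]\ge1-\delta .$$

**Definition 6** (Deterministic Mergeable Summary (Agarwal et al., 2013)). A *deterministic mergeable $\varepsilon$-summary* consists of deterministic operations `Update`, `Merge` and `Estimate`. For every summary built from $x_1,\dots,x_n$ by any sequence of updates and merges, we require
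$$\Big|\texttt{Estimate}(h)-\sum_{i=1}^nh(x_i)\Big|\le\varepsilon n\qquad\text{for all }h\in\mathcal H.$$
Its size is that of the state retained between operations.

**Structural Assumption.** We treat both problems through a nonempty class $\mathcal P\subseteq\{0,1\}^Q$ of *items* on a set $Q$ of *queries*. For learning, $\mathcal P=\mathcal H$ and $Q=\mathcal X$. For summarising, $Q=\mathcal H$, and the point $x$ is the item $p_x:h\mapsto h(x)$. In both cases, the following holds with $D=\max\{d,d^*,1\}$.

**Assumption 7** (Bounded Dimensions). The Littlestone and dual Littlestone dimensions of $\mathcal P$ are at most an integer $D\ge1$.

## 4 Lists and Summaries of Polynomial Size

We first state the structural theorem and describe its construction. We then derive the learner and the summary from it.

### 4.1 From Lists and Summaries to Counting Ties

A *test* is a linear functional $g$ on $\ell_\infty(Q)$ with $|g(z)|\le\|z\|$ for all $z$. A signed average of queries is an example.

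**Theorem 8** (Regulariser with Few Ties). *Let Assumption 7 hold and let $\varepsilon\in(0,1)$. There is a set $\mathcal A$ of anchors, with vectors $v(a)\in[0,1]^Q$ and bonuses $\varphi(a)\in[0,\varepsilon]$, and there are $s\in\mathbb N$ and $\gamma\in(0,1)$ with $s,1/\gamma=O((D^3/\varepsilon^2)^{14})$, such that the following hold.*

*(a) There is a Boolean class $\mathcal G\supseteq\mathcal P$ whose two dimensions are at most $D$. Every member of $\mathcal G$ is the vector of an anchor, and every $v(a)$ lies in $\mathrm{conv}(\mathcal G)$.*

*(b) Every anchor is specified by a list of $O(D^4/\varepsilon^2)$ items.*

*(c) For a test $g$, let $S_g(a)=g(v(a))+\varphi(a)$ and $S_g^*=\sup_aS_g(a)$. For every test $g$, at most $s$ anchors satisfy $S_g(a)\ge S_g^*-\gamma$.*

We call the anchors in (c) the *ties* of $g$. A *mixture* is a finitely supported probability vector $\nu$ on $\mathcal A$. We extend $v$, $\varphi$ and $S_g$ linearly to mixtures. Both applications approximate a vector $b\in\ell_\infty(Q)$ by a mixture with a large bonus, so we define
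$$\mathrm{Val}(b)=\sup_\nu\big\{\varphi(\nu)-\|v(\nu)-b\|\big\}.\tag{1}$$
Convex duality connects this problem to the ties of a single test (Appendix D).

**Lemma 9** (Certifying Test). *For every $b\in\ell_\infty(Q)$, there is a test $g$ with $S_g^*-g(b)\le\mathrm{Val}(b)$.*

### 4.2 Constructing the Regulariser

We prove Theorem 8 in three steps. First, we reward centres of good sets, which makes the number of near-optimal solutions finite but exponential. Second, we attach short labels, so that each anchor competes with a bounded set of anchors that does not depend on the test. Finally, we break the remaining ties with fixed priorities. All proofs are in Appendix A. Throughout, we set
$$\lambda=\frac{\varepsilon}{D+1},\qquad \eta=\frac{\lambda}{2^{D+2}},\qquad K=\big\lceil (D+1)\eta^{-D}\big\rceil,\qquad R=\Big\lceil\frac{256\,C_0^2D}{\lambda^2}\Big\rceil .$$

**Step 1: Rewarding Centres.** Let $\mathcal G_0=\mathcal P$, and let $\mathcal G_{j+1}$ be the set of centres of good subsets of $\mathcal G_j$. We call the members of $\mathcal G=\bigcup_j\mathcal G_j$ *virtual items*.

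**Lemma 10** (Virtual Items).
*(a) Both dimensions of $\mathcal G$ are at most $D$.*
*(b) $\mathcal G_j=\emptyset$ for $j>D$.*
*(c) Every set of more than $\eta^{-D}$ virtual items has a good subset.*
*(d) Every virtual item is the majority vote of $\lceil 64C_0^2D\rceil$ items.*

This step follows established ideas. Part (a) is the preservation of dimensions under saturation of Malliaris et al. (2025), and part (c) is the argument of Malliaris & Shelah (2014). Trading accuracy against a rank is in the spirit of Ghazi et al. (2021a).

The *level* of $t\in\mathcal G$ is $\ell(t)=\max\{j:t\in\mathcal G_j\}$. For a test $g$, we define
$$\mathrm{opt}_g=\sup_{t\in\mathcal G}\{g(t)+\lambda\ell(t)\},\qquad \mathrm{gap}_g(t)=\mathrm{opt}_g-g(t)-\lambda\ell(t)\ge0 .$$

**Lemma 11** (Near-Optimal Virtual Items). *For every test $g$, at most $K$ virtual items have $\mathrm{gap}_g(t)\le\lambda/2$.*

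**Step 2: Making the Competition Local.** For a finite class, one could now draw random priorities and take a union bound over a net of tests, as in the theorem of Newman (1991). The resulting bound would depend on the size of the class. The local lemma does not apply directly either, because one virtual item may tie with infinitely many others as the test varies.

We therefore let each anchor record a few of its competitors, which determine a bounded set containing all the others. Call a finite set $B\subseteq\mathcal G$ a *face* if some test $g$ has $\mathrm{gap}_g(p)\le\lambda/4$ for all $p\in B$.

**Lemma 12** (Closure). *There is a map $\mathrm{cl}$ from faces to subsets of $\mathcal G$ with the following properties.*

*(a) It is monotone under inclusion, $B\subseteq\mathrm{cl}(B)$, and $|\mathrm{cl}(B)|\le2^{|B|+2}K$.*

*(b) Call a face independent if its members can be ordered as $p_1,\dots,p_r$ with $p_i\notin\mathrm{cl}(\{p_1,\dots,p_{i-1}\})$ for all $i$. Then every independent face has at most $R$ members.*

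By monotonicity, subsets of independent faces are independent. An *anchor* is a pair $a=(t,B)$, where $t\in\mathcal G$ and the *label* $B$ is an independent face. With $r=|B|$, $c=\frac1{2R}$ and $\beta=\frac{\lambda}{4(R+1)}$, we define
$$v(a)=(1-cr)\,t+c\sum_{p\in B}p,$$
$$\varphi_0(a)=\lambda\Big((1-cr)\ell(t)+c\sum_{p\in B}\ell(p)\Big)+c\beta\,\frac{r(r+1)}2 .$$
The last term pays more for each further member of the label. As a result, a virtual item that is worth keeping in one label of size $r$ is worth adding to any other near-optimal label of size $r$, unless it already lies in the closure of that label.

To state this precisely, let $S_g^0(a)=g(v(a))+\varphi_0(a)$. Call $a$ *competitive* for $g$ if $S_g^0(a)\ge\sup_{a'}S_g^0(a')-c\beta/4$. The *neighbourhood* of $a=(t,B)$ is
$$\Gamma(a)=\big\{(t',B')\in\mathcal A:\ |B'|=|B|,\ B'\cup\{t'\}\subseteq\mathrm{cl}(B)\big\}.$$
It does not depend on the test. With $U=2^{R+2}K$ and $\Delta=(U+1)^{R+1}$, we have $|\mathrm{cl}(B)|\le U$ and $|\Gamma(a)|\le\Delta$.

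**Lemma 13** (Competitors are Neighbours). *If $a$ and $a'$ are competitive for the same test and have labels of the same size, then $a'\in\Gamma(a)$.*

**Step 3: Fixing Priorities.** Let $J=\lceil\log_2\Delta\rceil$, $\kappa=\frac{c\beta}{4(J+1)}$ and $\gamma=\kappa/2$. Lemma 13 bounds the dependencies between anchors, so the Lovász local lemma now applies.

**Lemma 14** (Priorities). *There is a map $\pi:\mathcal A\to\{0,\dots,J\}$ such that, for the bonus $\varphi=\varphi_0+\kappa\pi$, every test has $O(R^{14})$ ties.*

### 4.3 Learning with Polynomial Lists

We apply the construction with $\mathcal P=\mathcal H$, $Q=\mathcal X$ and $\varepsilon=1/20$. None of its parameters then depends on the accuracy $\alpha$ of the learner.

Near-optimal mixtures in (1) are concentrated on $s$ anchors. We can therefore round them on shifted grids, a technique used by Saks & Zhou (1999) and, for replicability, by Dixon et al. (2023).

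**Lemma 15** (Rounding with Few Values). *There are $\rho\in(0,1)$ with $1/\rho=O(s^4/\gamma)$ and a map $\mathrm{Round}:\mathrm{conv}(\mathcal G)\to[0,1]^Q$ such that*

*(a) $\|\mathrm{Round}(b)-b\|\le1/4$ for all $b$, and*

*(b) $\mathrm{Round}$ takes at most $40s+1$ values on any set of diameter at most $\rho$.*

It remains to extract a vector $b$ from the sample. For a distribution $\mu$ and $\theta>0$, let
$$V_\theta(\mu)=\{t\in\mathcal G:(1-\eta)^{\ell(t)}\,\mathrm{err}_\mu(t)\le\theta\}.$$
For a nonempty set $V$ of this form, let $j(V)$ be the highest level in $V$, and let $\mathrm{Top}(V)$ be the set of members at that level. We show in Appendix B that $|\mathrm{Top}(V)|\le K$. We set
$$b(V)=\mathrm{avg}(\mathrm{Top}(V)),\qquad P(V)=j(V)(1+\ln K)+\ln|\mathrm{Top}(V)| .$$
The potential $P(V)$ lies in $[0,\Lambda]$, where $\Lambda=(D+1)(1+\ln K)$.

> **Algorithm 1: Polynomial List Learner, `PLL`$(S,\alpha)$**
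> 1. Set $I\gets\lceil3\Lambda/\rho\rceil$ and $\xi\gets\alpha/(24I)$. Let $\hat\mu$ be the empirical distribution of $S$.
> 2. Set $\hat V_i\gets V_{2i\xi}(\hat\mu)$ for $i=1,\dots,I+1$. If $\hat V_1=\emptyset$, return the zero function.
> 3. Find the first $i\le I$ with $P(\hat V_{i+1})-P(\hat V_i)\le\rho/3$.
> 4. Return $x\mapsto\mathbf 1\big[\mathrm{Round}(b(\hat V_i))(x)\ge1/2\big]$.

The index in line 3 exists because the $I$ increments sum to at most $\Lambda$.

**Theorem 16** (List Guarantee of `PLL`). *Let $\mu$ be realisable. Given $O\big(I^2(D+\log(1/\delta))/\alpha^2\big)$ samples, with probability at least $1-\delta$, `PLL` outputs a member of a list $\mathcal L_\mu$ of at most $(I+1)(40s+1)$ functions, each of error at most $\alpha$. In particular, for an absolute constant $C$,*
$$\mathrm{LR}(\mathcal H)\le C\max\{d,d^*,1\}^{C}.$$

The proofs of Lemma 15 and Theorem 16 are in Appendix B.

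### 4.4 Computing Mergeable Summaries

We now take $Q=\mathcal H$, $\mathcal P=\{p_x:x\in\mathcal X\}$ and any $\varepsilon\in(0,1)$. Let $m=\max\{2s,\lceil256C_0^2D/\gamma^2\rceil\}$. The following lemma replaces the decrement step of Misra–Gries.

**Lemma 17** (Exchange). *For every set $T$ of $m$ distinct anchors, there is a multiset $\mathrm{Ex}(T)$ of $m$ anchors such that*
$$\Big\|\sum_{a\in\mathrm{Ex}(T)}v(a)-\sum_{a\in T}v(a)\Big\|+\frac{m\gamma}4\ \le\sum_{a\in\mathrm{Ex}(T)}\varphi(a)-\sum_{a\in T}\varphi(a).$$

Thus, the error of an exchange is paid for by an increase of the total bonus. We fix the map $\mathrm{Ex}$ and an order on the anchors in advance. The summary stores only the anchors with a positive counter $w(a)$.

> **Algorithm 2: Exchange Misra–Gries, `EMG`$(\varepsilon)$**
> - `Update`$(x)$: add one to $w((p_x,\emptyset))$, and call `Reduce`.
> - `Merge`$(w')$: set $w\gets w+w'$, and call `Reduce`.
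> - `Reduce`: while at least $m$ anchors have positive counters, let $T$ be the first $m$ of them, subtract one from each of their counters, and add the multiset $\mathrm{Ex}(T)$ to $w$.
> - `Estimate`$(h)$: return $\sum_aw(a)\,v(a)(h)$.

**Theorem 18** (Estimation Guarantee of `EMG`). *`EMG` is a deterministic mergeable $\varepsilon$-summary for $\mathcal H$. It keeps fewer than $m=O((D^3/\varepsilon^2)^{14})$ counters. Each counter is an integer between $1$ and $n$, and its anchor is specified by $O(D^4/\varepsilon^2)$ points of $\mathcal X$.*

The proofs of Lemma 17 and Theorem 18 are in Appendix C.

**Remark 19** (Space and Communication Complexity of `EMG`). On a finite domain, a summary occupies $\mathrm{poly}(D/\varepsilon)\cdot(\log|\mathcal X|+\log n)$ bits, that is, $\mathrm{poly}(D/\varepsilon)$ machine words. Each source sends one such summary. The stored points belong to the domain but need not have appeared in the stream.

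### 4.5 Tightness of List Size and Space Complexity

We compare our upper bounds with two known results.

**Theorem 20** (Lower Bounds).

*(a) (Chase et al., 2024) For every $k$, there is a class of $k$ hypotheses with list replicability number at least $k/2$.*

*(b) (Wang, 2024, Theorem 1.7) Let $n\ge3k$. A deterministic one-pass algorithm that reads $n$ vectors from $\{0,1\}^k$ and estimates every coordinate of their sum within $n/3$ needs $n^{\Omega(k)}$ states.*

A class of $k$ hypotheses has $d\le\log_2k$. It also has $d^*\le k$, since no hypothesis repeats along a path of a shattered dual tree. Part (b) concerns such a class, namely the $k$ coordinate functions on $\{0,1\}^k$. Hence, in the worst case, lists of size $\Omega(D)$ are necessary, and so are $\Omega(D)$ counters at $\varepsilon=1/3$ as $n\to\infty$. In this sense, *the dependence on $D$ in Theorems 16 and 18 is optimal up to the degree of the polynomial*.

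## 5 Applications: Global Stability and Federated Risk Minimisation

Our first application answers the question about the growth of the list replicability number.

**Corollary 21** (Worst-Case Global Stability). *Among classes of Littlestone dimension at most $d$, the largest list replicability number is $2^{\Theta(d)}$, and the smallest global stability is $2^{-\Theta(d)}$.*

*Proof.* Theorem 16 and Lemma 3 give $\mathrm{LR}(\mathcal H)\le2^{O(d)}$. Theorem 20(a) with $k=2^d$ gives a class with $\mathrm{LR}(\mathcal H)\ge2^{d-1}$. Global stability equals $1/\mathrm{LR}(\mathcal H)$ (Chase et al., 2023). ∎

Our second application requires no distributional or realisability assumption.

**Corollary 22** (Deterministic Federated Risk Minimisation). *Let $n$ labelled examples be divided among any number of streams in any order. From deterministic mergeable summaries with $\mathrm{poly}(D/\varepsilon)$ counters, we can find $h\in\mathcal H$ whose empirical error exceeds the minimum over $\mathcal H$ by at most $2\varepsilon$.*

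*Proof.* Keep one copy of `EMG` for each label. The counters of a copy sum to the number of examples with that label. The two copies therefore estimate the number of mistakes of every $h$ within $\varepsilon n$. This estimate takes finitely many values, and we return a minimiser. ∎

## 6 Discussions and Future Works

We show that a fixed regulariser can leave only polynomially many near-ties for every linear objective over a Littlestone class. This determines the logarithm of the worst-case list replicability number up to a constant factor, and it gives deterministic mergeable summaries of polynomial size.

Several questions remain. Our argument does not identify the base of the exponential in Corollary 21. We also do not know whether $d^*$ can be replaced by the dual VC dimension in Theorem 16, or whether the exponent of $1/\varepsilon$ in Theorem 18 can be lowered to the value $2$ attained by random sampling. Finally, our priorities and exchange rule come from existence arguments. Efficient constructions for concrete classes would be of interest.

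# Appendix

## A Properties of the Regulariser

We prove Lemmas 10–14 and then Theorem 8. The standard tools that we use are collected in Appendix D.

### A.1 Proof of Lemma 10

We begin with an observation.

$(\ast)$ *If $G$ is good with centre $t$, and $Q_0\subseteq Q$ has $|Q_0|\le2^{D+1}$, then at least two members of $G$ agree with $t$ on $Q_0$.*

Since $|G|\ge2$, some member differs from $t$ at some query, so $\eta|G|\ge1$. Also, $|Q_0|\le1/\eta-2$. The number of members that agree with $t$ on $Q_0$ is therefore at least $|G|(1-\eta|Q_0|)\ge2\eta|G|\ge2$.

**Proof of (a).** By $(\ast)$ and induction on $j$, every $t\in\mathcal G_j$ agrees with some item on any given set of at most $2^{D+1}$ queries. A shattered primal or dual tree of depth $D+1$ is witnessed by at most $2^{D+1}$ queries. If $\mathcal G$ had such a tree, we could replace each virtual item in it by an item that agrees with it on these queries. This would contradict Assumption 7.

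**Proof of (b).** We prove the following claim by induction on $j\le D+1$. If $t\in\mathcal G_j$ and $|Q_0|\le D+1-j$, then the items that agree with $t$ on $Q_0$ form a nonempty class of Littlestone dimension at least $j$.

For $j=0$, this class contains $t$. For $j\ge1$, $(\ast)$ gives distinct $t_0,t_1\in\mathcal G_{j-1}$ that agree with $t$ on $Q_0$. They differ at some query $q$. Apply the induction hypothesis to each of them with $Q_0\cup\{q\}$, and join the two shattered trees under a root labelled $q$. This proves the claim.

With $j=D+1$ and $Q_0=\emptyset$, the claim shows that $\mathcal G_{D+1}=\emptyset$. All later sets are then empty as well.

**Proof of (c).** By (a), it suffices to show that a finite class $T$ of Littlestone dimension at most $e$ with $|T|>\eta^{-e}$ has a good subset. We use induction on $e$. For $e=0$, there is no such class.

Let $e\ge1$, and suppose that $T$ is not itself good. Then some query splits $T$ into two parts, each of size greater than $\eta|T|>\eta^{-(e-1)}$. One of the parts has Littlestone dimension at most $e-1$, and the induction hypothesis applies to it.

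**Proof of (d).** By induction, every $t\in\mathcal G_j$ is within $j\eta\le D\eta\le1/8$ of some $b\in\mathrm{conv}(\mathcal P)$. By Lemma 23, some list of $\lceil64C_0^2D\rceil$ items has its mean within $1/4$ of $b$. This mean is within $3/8$ of $t$, so the majority vote of the list is $t$. ∎

### A.2 Proof of Lemma 11

Suppose that more than $K$ virtual items have gap at most $\lambda/2$. Then more than $\eta^{-D}$ of them have the same level $j$. By Lemma 10(c), these contain a good set $G\subseteq\mathcal G_j$. Its centre $t$ satisfies $\ell(t)\ge j+1$ and $g(t)\ge g(\mathrm{avg}(G))-\eta$. Hence
$$g(t)+\lambda\ell(t)\ \ge\ \mathrm{opt}_g-\frac\lambda2-\eta+\lambda\ >\ \mathrm{opt}_g,$$
which is a contradiction. ∎

### A.3 Proof of Lemma 12

**Step 1: Defining a rank.** Let $\mathcal F_0$ be the family of faces. Let $\mathcal F_{j+1}$ consist of the faces $B$ for which at least $4K$ virtual items $p$ satisfy $B\cup\{p\}\in\mathcal F_j$. By induction, every $\mathcal F_j$ is closed under taking subsets. Consequently, $\mathcal F_{j+1}\subseteq\mathcal F_j$.

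**Step 2: Bounding the rank.** Suppose that $\mathcal F_n\ne\emptyset$ for some $n\ge1$. We show that $n\le R$.

Start from $B_0=\emptyset\in\mathcal F_n$. Given $B_{i-1}\in\mathcal F_{n-i+1}$, fix a set $C_i$ of exactly $4K$ virtual items $p$ with $B_{i-1}\cup\{p\}\in\mathcal F_{n-i}$. We choose $C_i$ as a function of $i$ and $B_{i-1}$ only. Draw $p_i^+$ and $p_i^-$ independently and uniformly from $C_i$, and draw an independent uniform sign $\sigma_i$. Set
$$p_i=p_i^{\sigma_i},\qquad p_i'=p_i^{-\sigma_i},\qquad B_i=B_{i-1}\cup\{p_i\}.$$
The final set $B_n$ is a face. Let $g$ be a test that witnesses this, chosen as a function of $B_n$. Then $\mathrm{gap}_g(p_i)\le\lambda/4$ for all $i$.

Conditionally on $p_1,\dots,p_n$, the test $g$ is fixed and $p_i'$ is uniform on $C_i$. By Lemma 11, $\mathrm{gap}_g(p_i')>\lambda/2$ with conditional probability at least $3/4$. Thus
$$\mathbb E\big[\mathrm{gap}_g(p_i')-\mathrm{gap}_g(p_i)\big]\ge\frac{3\lambda}8-\frac\lambda4=\frac\lambda8 .$$
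The difference of the gaps equals $g(p_i-p_i')+\lambda(\ell(p_i)-\ell(p_i'))$. The second term has mean zero, because $p_i$ and $p_i'$ have the same distribution. Moreover, $p_i-p_i'=\sigma_i(p_i^+-p_i^-)$. Summing over $i$ and applying Lemmas 2 and 10(a), we obtain
$$\frac{n\lambda}8\le\mathbb E\Big\|\sum_i\sigma_ip_i^+\Big\|+\mathbb E\Big\|\sum_i\sigma_ip_i^-\Big\|\le2C_0\sqrt{Dn}.$$
Hence $n\le256C_0^2D/\lambda^2\le R$.

**Step 3: Defining the closure.** For a face $B$, let $\mathrm{rk}(B)=\max\{j:B\in\mathcal F_j\}\in\{0,\dots,R\}$. The rank does not increase when a face is enlarged. Define
$$\mathrm{cl}_0(B)=\{p\in\mathcal G:B\cup\{p\}\in\mathcal F_{\mathrm{rk}(B)}\},\qquad \mathrm{cl}(B)=\bigcup_{B'\subseteq B}\mathrm{cl}_0(B').$$
We have $B\subseteq\mathrm{cl}_0(B)$. We also have $|\mathrm{cl}_0(B)|<4K$, since otherwise $B\in\mathcal F_{\mathrm{rk}(B)+1}$. This gives (a).

In an independent face, each $p_i$ lies outside $\mathrm{cl}_0(\{p_1,\dots,p_{i-1}\})$, so adding it lowers the rank by at least one. This can happen at most $R$ times, which gives (b). ∎

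### A.4 Proof of Lemma 13

Fix a test $g$ and write $\mathrm{gap}=\mathrm{gap}_g$. For an independent face $B$ of size $r$, let
$$W(B)=\beta\,\frac{r(r+1)}2-\sum_{p\in B}\mathrm{gap}(p),$$
and let $W^*$ be the supremum of $W$ over all independent faces. The definitions give
$$S_g^0(t,B)=\mathrm{opt}_g-(1-cr)\,\mathrm{gap}(t)+cW(B).$$
Since $\inf_t\mathrm{gap}(t)=0$, the supremum of $S^0_g$ is $\mathrm{opt}_g+cW^*$.

Let $(t,B)$ be competitive, with $|B|=r$. As $1-cr\ge1/2$, we have
$$W(B)\ge W^*-\beta/4\qquad\text{and}\qquad\mathrm{gap}(t)\le c\beta/2\le\beta/4 .$$
Let $Y_r=\{p\in\mathcal G:\mathrm{gap}(p)\le(r+\tfrac14)\beta\}$. We claim that
$$B\cup\{t\}\ \subseteq\ Y_r\ \subseteq\ \mathrm{cl}(B).\tag{2}$$

*First inclusion.* We already know that $t\in Y_r$. For $p\in B$, the face $B\setminus\{p\}$ is independent. Therefore
$$W(B)-r\beta+\mathrm{gap}(p)=W(B\setminus\{p\})\le W^*\le W(B)+\beta/4,$$
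and so $p\in Y_r$.

*Second inclusion.* Suppose that $p\in Y_r\setminus\mathrm{cl}(B)$. Since $(R+\frac14)\beta<\lambda/4$, the set $B\cup\{p\}\subseteq Y_r$ is a face. It has $r+1$ members, and it is independent when $p$ is placed last. But then
$$W(B\cup\{p\})=W(B)+(r+1)\beta-\mathrm{gap}(p)\ge W^*-\frac\beta4+\frac{3\beta}4>W^*,$$
which is impossible.

Finally, if $(t',B')$ is also competitive and $|B'|=r$, then (2) gives $B'\cup\{t'\}\subseteq Y_r\subseteq\mathrm{cl}(B)$. ∎

### A.5 Proof of Lemma 14

**Step 1: Sparsifying tests.** Let $k=\lceil128\kappa^{-2}\ln(4U)\rceil$. A *sparse test* has the form $z\mapsto\frac1k\sum_{i=1}^k\chi_iz(q_i)$, with $\chi_i\in\{-1,0,1\}$ and $q_i\in Q$.

Fix an anchor $a_0=(t_0,B_0)$. Partition $Q$ into cells according to the values taken by the members of $\mathrm{cl}(B_0)$. By Lemma 10(a) and the Sauer–Shelah lemma, there are at most $(U+1)^D$ cells. Hence sparse tests have at most $(3(U+1)^D)^k$ distinct restrictions to $\mathrm{cl}(B_0)$.

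Pick a query $q_C$ in each cell $C$. For any test $g$ and any $p\in\mathrm{cl}(B_0)$, we have $g(p)=\sum_Cg(\mathbf 1_C)\,p(q_C)$. Applying $g$ to $\sum_C\mathrm{sign}(g(\mathbf 1_C))\mathbf 1_C$ shows that $\sum_C|g(\mathbf 1_C)|\le1$. Thus there is a random pair $(\chi,q)\in\{-1,0,1\}\times Q$ with $g(p)=\mathbb E[\chi\,p(q)]$ for all such $p$.

Draw $k$ independent copies of this pair. By Hoeffding's inequality, the resulting sparse test deviates from $g$ by more than $\kappa/8$ at a given $p$ with probability at most $2e^{-k\kappa^2/128}\le1/(2U)$. So some sparse test $\tilde g$ is within $\kappa/8$ of $g$ on all of $\mathrm{cl}(B_0)$. The vectors of the anchors in $\Gamma(a_0)$ lie in the convex hull of this set. Therefore
$$|S^0_{\tilde g}(a)-S_g^0(a)|\le\kappa/8\qquad\text{for all }a\in\Gamma(a_0).\tag{3}$$

**Step 2: Counting windows.** A nonempty set $Z$ of anchors is a *window* if

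1. $Z\subseteq\Gamma(a)$ for every $a\in Z$, and
2. $Z=\{a\in\Gamma(a_0):S^0_{\tilde g}(a)\ge\theta\}$ for some $a_0\in Z$, some sparse test $\tilde g$ and some $\theta\in\mathbb R$.

Consider the windows that contain a given anchor $a$. By condition 1, $a_0\in\Gamma(a)$, which leaves at most $\Delta$ choices of $a_0$. For each $a_0$ and each restriction of $\tilde g$, there are at most $\Delta$ nonempty sets of the form in condition 2. So $a$ lies in at most
$$M=\Delta^2\big(3(U+1)^D\big)^k$$
windows. A window has at most $\Delta$ members, so it meets at most $\Delta M$ windows, including itself.

**Step 3: Choosing the priorities.** Let $s_0=\lceil\log_2(\Delta M)\rceil+5$. Call a window *bad* for $\pi$ if at least $s_0$ of its members attain the maximum of $\pi$ on the window.

Draw independent variables $X_a\in\{0,1,\dots\}$ with $\mathbb P[X_a\ge j]=2^{-j}$, and set $\pi(a)=\min\{X_a,J\}$. A window $Z$ can be bad in two ways.

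- At least $s_0$ members have $X_a\ge J$. This has probability at most $\binom{\Delta}{s_0}2^{-Js_0}\le1/s_0!\le2^{1-s_0}$.
- At least $s_0$ members attain $\max_{a\in Z}X_a$. Then the nonincreasing Markov chain $N_j=|\{a\in Z:X_a\ge j\}|$ jumps from some $i\ge s_0$ to $0$. Given that it visits $i$, it leaves $i$ for $0$ with probability $2^{-i}/(1-2^{-i})\le2^{1-i}$. The total probability is at most $2^{2-s_0}$.

So $Z$ is bad with probability at most $6\cdot2^{-s_0}$, and this event depends only on the priorities in $Z$. Since $e\cdot6\cdot2^{-s_0}\Delta M\le1$, Lemma 24 shows that any finite collection of windows can be kept from being bad. For each window, the maps $\pi$ for which it is not bad form a closed subset of the compact space $\{0,\dots,J\}^{\mathcal A}$. Hence there is a $\pi$ for which no window is bad. We fix it.

**Step 4: Counting ties.** Fix a test $g$, a label size $r$ and a priority $j$. Let $T$ be the set of ties of $g$ with this label size and priority, and assume that $T$ contains an anchor $a_0$. Put $\theta=S_g^*-\gamma-\kappa j$, so that $S^0_g(a)\ge\theta$ for all $a\in T$. Since $S_g^*\ge\sup S_g^0$, we have
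$$\theta-\kappa/4\ \ge\ \sup S^0_g-\kappa(J+1)\ =\ \sup S_g^0-c\beta/4 .\tag{4}$$
In particular, all members of $T$ are competitive, and $T\subseteq\Gamma(a_0)$ by Lemma 13. Take $\tilde g$ satisfying (3), and let
$$Z=\{a\in\Gamma(a_0):S^0_{\tilde g}(a)\ge\theta-\kappa/8\}.$$
By (3), $T\subseteq Z$, and every $a\in Z$ has $S_g^0(a)\ge\theta-\kappa/4$. By (4), all members of $Z$ are competitive for $g$, and their labels have size $r$. Lemma 13 now shows that $Z$ is a window.

No $a\in Z$ has priority greater than $j$. Otherwise,
$$S_g(a)\ge\theta-\kappa/4+\kappa(j+1)=S_g^*+\kappa/4 .$$
So every member of $T$ attains the maximum priority on $Z$, and $|T|<s_0$. Summing over $r$ and $j$, the test $g$ has at most $s=(R+1)(J+1)s_0$ ties.

**Step 5: Evaluating the parameters.** We have $R=\Theta(D/\lambda^2)=\Theta(D^3/\varepsilon^2)$ and $\log K=O(D^2+D\log(1/\varepsilon))=O(R)$. It follows that
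$$\log U=O(R),\qquad J=O(R^2),\qquad 1/\kappa=O(R^4/\lambda),\qquad k=O(R^9/\lambda^2).$$
Thus $s_0=O(R^2+kDR)=O(R^{11})$ and $s=O(R^{14})$. We also record that $D/\gamma^2=O(R^9)$. ∎

### A.6 Proof of Theorem 8

The bonus is nonnegative, and
$$\varphi(a)\le\lambda D+c\beta\frac{R(R+1)}2+\kappa J\le\lambda D+\frac\lambda{16}+\frac\lambda{64}\le\varepsilon .$$
For (a), we use Lemma 10(a), the identity $v((t,\emptyset))=t$, and the bound $c|B|\le1/2$. For (b), an anchor consists of at most $R+1$ virtual items, and Lemma 10(d) specifies each of them by a block of $\lceil64C_0^2D\rceil$ items. Part (c) and the bounds on $s$ and $\gamma$ are proved in Appendix A.5. ∎

## B List Guarantee of `PLL`

### B.1 Proof of Lemma 15

Recall that $\varepsilon=1/20$. Set
$$\zeta=\frac\gamma{40},\qquad\omega=\frac1{20s},\qquad N=40s+1,\qquad\rho=\frac{\zeta\omega^2}{64N^2}.$$
For $b\in\mathrm{conv}(\mathcal G)$ and a mixture $\nu$, let
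$$F_b(\nu)=\varphi(\nu)-\|v(\nu)-b\|-\zeta\sum_a\nu(a)^2 .$$
For each $b$, fix a mixture $\nu_b$ with $F_b(\nu_b)\ge\sup F_b-\rho$.

**Step 1: Accuracy and concentration.** Since $\sum_a\nu(a)^2\le1$ and $\rho\le\zeta$,
$$\varphi(\nu_b)-\|v(\nu_b)-b\|\ge\mathrm{Val}(b)-\gamma/20 .\tag{5}$$
By Theorem 8(a), $b$ is the vector of a mixture, so $\mathrm{Val}(b)\ge0$. Thus (5) gives $\|v(\nu_b)-b\|\le\varepsilon+\gamma/20\le1/10$.

Let $g$ be the test given by Lemma 9 for $b$. Then
$$S_g(\nu_b)-g(b)\ge\varphi(\nu_b)-\|v(\nu_b)-b\|\ge S_g^*-g(b)-\gamma/20 .$$
By Markov's inequality, $\nu_b$ has mass at most $1/20$ outside the at most $s$ ties of $g$.

**Step 2: Stability.** Let $\|b-b'\|\le\rho$. Then $|F_b-F_{b'}|\le\rho$ everywhere, so $F_b(\nu_{b'})\ge\sup F_b-3\rho$. The first two terms of $F_b$ are concave. Evaluating $F_b$ at the midpoint of $\nu_b$ and $\nu_{b'}$ therefore gives
$$\sup F_b\ \ge\ \sup F_b-2\rho+\frac\zeta4\sum_a\big(\nu_b(a)-\nu_{b'}(a)\big)^2 .$$
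Consequently,
$$|\nu_b(a)-\nu_{b'}(a)|\le\sqrt{8\rho/\zeta}<\frac{\omega}{2N}\qquad\text{for all }a.\tag{6}$$

**Step 3: Rounding the weights.** The *boundaries* of a shift $u\in\{0,\dots,N-1\}$ are the numbers $\omega(i+u/N)$ for integers $i\ge1$. For $y\ge0$, let $[y]_u$ be $\omega$ times the number of these boundaries that are at most $y$. Then $\max\{0,y-2\omega\}\le[y]_u\le y$.

Call $u$ *safe* for $b$ if every weight $\nu_b(a)$ is at distance at least $\omega/(2N)$ from every boundary of $u$. A weight below $\omega/2$ makes no shift unsafe. Any other weight makes at most one shift unsafe, because distinct boundaries are at least $\omega/N$ apart. There are at most $2/\omega<N$ such weights, so a safe shift exists. Let $u(b)$ be the first one, and define
$$\mathrm{Round}(b)=\sum_a[\nu_b(a)]_{u(b)}\,v(a).$$

Rounding removes mass at most $2\omega s=1/10$ from the ties in Step 1, and at most $1/20$ from the other anchors. Hence $\|\mathrm{Round}(b)-b\|\le\frac1{10}+\frac1{10}+\frac1{20}=\frac14$, which proves (a).

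If $\|b-b'\|\le\rho$ and $u(b)=u(b')$, then by (6) and safety, all rounded weights of $b$ and $b'$ coincide. On a set of diameter at most $\rho$, the value of $\mathrm{Round}$ is therefore determined by the shift. This proves (b). ∎

### B.2 Proof of Theorem 16

**Step 1: Bounding the top level.** Let $V=V_\theta(\mu')$ be nonempty, for any distribution $\mu'$, and let $j=j(V)$. Suppose that $|\mathrm{Top}(V)|>K$. By Lemma 10(c), $\mathrm{Top}(V)$ contains a good set $G$, whose centre $t$ has level at least $j+1$. Whenever $t$ errs on an example, so does at least a $1-\eta$ fraction of $G$. Thus
$$(1-\eta)^{\ell(t)}\mathrm{err}_{\mu'}(t)\le\frac{(1-\eta)^j}{|G|}\sum_{p\in G}\mathrm{err}_{\mu'}(p)\le\theta .$$
So $t\in V$, which contradicts the definition of $j$. Hence $|\mathrm{Top}(V)|\le K$.

**Step 2: Controlling the mean by the potential.** Let $V\subseteq V'$ be nonempty sets of this form, possibly for different distributions. If $j(V')>j(V)$, then $P(V')\ge P(V)+1$. Otherwise, $\mathrm{Top}(V)\subseteq\mathrm{Top}(V')$, and
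$$\|b(V)-b(V')\|\le1-\frac{|\mathrm{Top}(V)|}{|\mathrm{Top}(V')|}\le\ln\frac{|\mathrm{Top}(V')|}{|\mathrm{Top}(V)|}.$$
In both cases,
$$\|b(V)-b(V')\|\le P(V')-P(V).\tag{7}$$
In particular, $P$ is monotone under inclusion.

**Step 3: Bounding the list size.** The VC dimension of $\mathcal G$ is at most $D$. By Lemma 25 and the choice of the sample size, with probability at least $1-\delta$,
$$\sup_{t\in\mathcal G}|\mathrm{err}_{\hat\mu}(t)-\mathrm{err}_\mu(t)|\le\xi .\tag{8}$$
Let $\mathcal L_\mu$ be the set of outputs of `PLL` on the samples that satisfy (8).

By realisability, $V_\theta(\mu)\ne\emptyset$ for every $\theta>0$. Divide the numbers $\theta>0$ into at most $I+1$ groups according to the value of $\lfloor3P(V_\theta(\mu))/\rho\rfloor$. The groups depend only on $\mu$. By (7), the vectors $b(V_\theta(\mu))$ within one group are at distance at most $\rho/3$ from each other.

Consider a sample that satisfies (8). Then $\hat V_1\supseteq V_\xi(\mu)$ is nonempty. For the index $i$ selected in line 3 and $\theta=(2i+1)\xi$, we have
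$$\hat V_i\subseteq V_\theta(\mu)\subseteq\hat V_{i+1}.$$
By (7) and the choice of $i$, it follows that $\|b(\hat V_i)-b(V_\theta(\mu))\|\le\rho/3$.

Thus, the inputs to $\mathrm{Round}$ from all samples whose $\theta$ lies in a given group form a set of diameter at most $\rho$. Lemma 15(b) gives $|\mathcal L_\mu|\le(I+1)(40s+1)$.

**Step 4: Bounding the error.** Under (8), every $t\in\mathrm{Top}(\hat V_i)$ satisfies
$$\mathrm{err}_\mu(t)\le(1-\eta)^{-D}(2I+1)\xi\le6I\xi .$$
Let $f$ be the output and let $b=b(\hat V_i)$. If $f(x)\ne y$, then $|b(x)-y|\ge1/4$ by Lemma 15(a). The quantity $\mathbb E_\mu|b(x)-y|$ is the average error of the members of $\mathrm{Top}(\hat V_i)$. Therefore $\mathrm{err}_\mu(f)\le24I\xi=\alpha$.

Finally, $s$, $1/\rho$ and $\Lambda$ are bounded by polynomials in $D$, and they do not depend on $\alpha$ or $\delta$. This gives the bound on $\mathrm{LR}(\mathcal H)$. ∎

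## C Estimation Guarantee of `EMG`

### C.1 Proof of Lemma 17

Let $\tau$ be the uniform mixture on $T$, let $b=v(\tau)$, and let $g$ be the test given by Lemma 9 for $b$. The $m\ge2s$ members of $T$ are distinct, so at least half of them are not ties of $g$. Hence $S_g(\tau)\le S_g^*-\gamma/2$. Since $S_g(\tau)=g(b)+\varphi(\tau)$, we get
$$\mathrm{Val}(b)\ge S_g^*-g(b)\ge\varphi(\tau)+\gamma/2 .$$
Choose a mixture $\nu$ with $\varphi(\nu)-\|v(\nu)-b\|\ge\varphi(\tau)+3\gamma/8$. Let $\hat\nu$ be the empirical mixture of $m$ independent draws from $\nu$. By Theorem 8(a) and Lemma 23,
$$\mathbb E\|v(\hat\nu)-v(\nu)\|\le2C_0\sqrt{D/m}\le\gamma/8 .$$
Also, $\mathbb E\,\varphi(\hat\nu)=\varphi(\nu)$. Some outcome therefore satisfies $\varphi(\hat\nu)-\|v(\hat\nu)-b\|\ge\varphi(\tau)+\gamma/4$. We take its $m$ draws as $\mathrm{Ex}(T)$ and multiply the inequality by $m$. ∎

### C.2 Proof of Theorem 18

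We show that the counters of a summary of $x_1,\dots,x_n$ always satisfy
$$\sum_aw(a)=n,\qquad\Big\|\sum_aw(a)v(a)-\sum_{i=1}^np_{x_i}\Big\|\le\sum_aw(a)\varphi(a).\tag{9}$$
This holds for the empty summary, and every operation preserves it.

- An update adds $p_x$ to both vectors and adds a nonnegative bonus.
- A merge adds the counters of two summaries, and the triangle inequality applies.
- An exchange removes $m$ units and adds $m$ units. By Lemma 17, the error grows by less than the total bonus does.

The total bonus is at most $\varepsilon n$, so (9) gives the required accuracy. Each exchange raises the total bonus by at least $m\gamma/4$, so `Reduce` terminates. It leaves fewer than $m$ positive counters. By Step 5 of Appendix A.5, $m=O(R^{14})$. Theorem 8(b) bounds the description of each anchor. ∎

## D Useful Technical Results

**Lemma 23** (Sampling a Convex Combination). *Let $\mathcal F\subseteq\{0,1\}^Q$ have dual Littlestone dimension at most $D$, where $D\ge 1$. Let $z_1,\dots,z_m$ be i.i.d. finitely supported random vectors in $\mathrm{conv}(\mathcal F)$ with mean $b$. Then $\mathbb E\|\frac1m\sum_iz_i-b\|\le2C_0\sqrt{D/m}$.*

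*Proof.* Independently for each $i$, draw $f_i\in\mathcal F$ with $\mathbb E[f_i\mid z_i]=z_i$. By Jensen's inequality and symmetrisation, the left side is at most $\frac2m\mathbb E\|\sum_i\sigma_if_i\|$ for independent uniform signs $\sigma_i$. Lemma 2 completes the proof. ∎

**Lemma 24** (Lovász Local Lemma (Erdős & Lovász, 1975), symmetric form). *Consider finitely many events, each of probability at most $p$ and each mutually independent of all but at most $r$ of the others. If $ep(r+1)\le1$, then with positive probability none of them occurs.*

**Lemma 25** (Uniform Convergence (Talagrand, 1994)). *For a class of VC dimension at most $D$, a sample of size $O((D+\log(1/\delta))/\xi^2)$ has, with probability at least $1-\delta$, all empirical errors within $\xi$ of the true errors.*

**Proof of Lemma 9.** The expression inside the supremum in (1) is jointly concave in $(\nu,b)$ and $1$-Lipschitz in $b$. So $\mathrm{Val}$ is a finite, concave and $1$-Lipschitz function on $\ell_\infty(Q)$. By the Hahn–Banach theorem, it has a supergradient of norm at most one at $b$. We write this supergradient as $-g$, so that $g$ is a test. For every anchor $a$,
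$$\varphi(a)\le\mathrm{Val}(v(a))\le\mathrm{Val}(b)-g(v(a)-b).$$
Rearranging and taking the supremum over $a$ proves the lemma. ∎

**Proof of Lemma 3.** Suppose that $\mathcal H$ has a shattered dual tree of depth $n=2^T$, where $T\ge1$. Index its paths by $u\in\{\pm1\}^n$. Its nodes carry hypotheses $h_{u_{<j}}$, and each path $u$ has a point $x_u$ with $2h_{u_{<j}}(x_u)-1=u_j$ for all $j$.

Draw $u$ uniformly, and write $h_j=h_{u_{<j}}$. For each $i$, let $z_i=x_{u'}$, where $u'$ copies the first $i$ coordinates of $u$ and has fresh uniform signs elsewhere. If $j\le i$, then $h_j(z_i)=(1+u_j)/2$. If $j>i$, then $u_j$ is independent of $(h_j,z_i)$. Hence
$$\mathbb E[u_jh_j(z_i)]=\tfrac12\,\mathbf 1[j\le i].\tag{10}$$

Now draw $j$ uniformly from $\{1,\dots,n\}$, independently of everything else, and locate it by binary search. The $r$-th question asks whether $j\le i_r$. Let $\sigma_r=1$ if the answer is yes, and $\sigma_r=-1$ otherwise. The signs $\sigma_1,\dots,\sigma_T$ are independent and uniform, they are independent of $u$ and the points $z_i$, and $i_r$ is determined by $\sigma_1,\dots,\sigma_{r-1}$.

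By (10), $\mathbb E[\sigma_ru_jh_j(z_{i_r})]=1/4$ for every $r$. The points, viewed as functions on $\mathcal H$, have dual Littlestone dimension at most $d$. Lemma 2 therefore gives
$$\frac T4=\mathbb E\Big[u_j\sum_{r=1}^T\sigma_rh_j(z_{i_r})\Big]\le\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{r=1}^T\sigma_rh(z_{i_r})\Big|\le C_0\sqrt{dT}.$$
Thus $T\le16C_0^2d$, and $d^*<2^{16C_0^2d+1}$. ∎
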